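# A REGULARIZED NEWTON METHOD FOR UNCONSTRAINED MINIMIZATION WITH PIECEWISE LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez proved that, if the Hessian is Lipschitz continuous, first-order precision $\varepsilon$ and second-order precision $\varepsilon_2$ can be reached with $O(\varepsilon^{-3/2}+\varepsilon_2^{-3})$ evaluations and factorizations. We show that the same complexity can be attained, up to a polylogarithmic factor, when the Hessian jumps. We assume that, near the initial level set, the gradient is Lipschitz continuous and every ball of a fixed radius splits into a bounded number $N$ of pieces, on each of which the Taylor estimates of a bounded Lipschitz Hessian hold. The function may be nonconvex, and the pieces are unknown and have arbitrary shapes. To our knowledge, the best previous first-order bound in this setting was $O(\varepsilon^{-2})$. The method is deterministic, and the number of evaluations and factorizations is bounded independently of the dimension. The polylogarithmic factor has a large exponent, so the result is theoretical. For $N=1$ this factor disappears and one factorization per iteration is enough.

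**Key words.** Unconstrained minimization, piecewise smooth functions, regularization, Newton-type methods, complexity.

**AMS subject classifications.** 90C30, 65K05, 49M15, 90C60, 68Q25.

## 1. Introduction.

We consider the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\mathbb R^n,$$

where $f$ is continuously differentiable and possibly nonconvex. An evaluation at $x$ returns $f(x)$, the gradient $g(x)$, and a symmetric matrix $H(x)$ that plays the role of the Hessian. Given $\varepsilon,\varepsilon_2>0$, we seek a point such that

$$\|g(x)\|\le\varepsilon\quad\text{and}\quad H(x)\succeq-\varepsilon_2I.\tag{1}$$

When $H=\nabla^2f$ is Lipschitz continuous, cubic regularization achieves (1) with $O(\varepsilon^{-3/2}+\varepsilon_2^{-3})$ evaluations [7, 14], and both exponents are optimal [3, 6]. The main theorem of Birgin and Martínez [5, Theorem 4.6] gives these orders for a method with one factorization per iteration, so it also bounds the linear algebra. Later work sharpened the constants and weakened the smoothness hypothesis. The Hessian may be Hölder continuous, at the price of worse exponents (see [19] and its references), or the third derivative may grow with the gradient [9]. In these results the Hessian is continuous.

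Among the applications that motivate [5] are penalty and Augmented Lagrangian subproblems, whose Hessians jump where an inequality constraint becomes active. For such functions, [5, Theorem 4.2] gives a finite bound, but not the order $\varepsilon^{-3/2}$. Newton methods for piecewise smooth and semismooth problems have a classical local theory [12, 16]. Globally, the best bound we know for nonconvex problems is $O(\varepsilon^{-2})$, which holds for steepest descent and for the semismooth Newton method of [2]. This order is optimal if only a Lipschitz gradient is assumed [6].

Better rates are available with additional information. If the formula that produces the jumps is known, it can be moved into the model or the constraints of the subproblems [7, 13], whose solution cost is then left out of the count. First-order methods can exploit unknown smooth pieces under convexity or growth conditions [10, 20].

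In this paper we extend the main theorem of [5] to Hessians that are only piecewise Lipschitz, in the sense of Assumption A1 below. We introduce a method that (a) knows nothing about the location or shape of the pieces; (b) for a fixed number $N$ of pieces and $f$ bounded below, achieves (1) with $O(\varepsilon^{-3/2}+\varepsilon_2^{-3})$ evaluations and factorizations, up to a polylogarithmic factor; (c) depends only polylogarithmically on the size of the jumps; and (d) for $N=1$, has no logarithmic factor and uses one factorization per iteration. The exponents $3/2$ and $3$ are preserved even if $N$ grows subpolynomially with the precision. We also show that, in general, a factor polynomial in $N$ is unavoidable.

The method is a recursion of proximal point processes with increasing regularization. By itself, such a recursion is no faster than steepest descent. However, if a process is going to end in a piece that has been seen before, then a Newton step with the stored Hessian predicts its end point. We therefore try the predictions first. With a suitable proximal center, a process that has to be run either reduces $f$ sufficiently or reveals a new piece.

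Several ingredients come from earlier work: proximal iterations [17], nested regularization [1], reuse of old Hessians [8], and storage of information for each piece [10, 12]. The centers are chosen with Bang's sign argument for the plank problem [4].

The result has limitations. For $N>1$, an iteration may need polylogarithmically many factorizations, and we use spectral decompositions instead of the cheaper ones preferred in [5]. The tolerances are inputs of the method, and we count the work until (1) first holds. At a point shared by several pieces, (1) concerns only the matrix returned by the evaluation. Arithmetic and evaluations are exact.

Section 2 states the assumption and the main algorithm. Section 3 describes the recursive solution of its subproblem. The complexity results are proved in Section 4, and Section 5 contains final remarks.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $B(x,r)$ is a closed ball. A *unit of work* is one evaluation, one spectral or singular value decomposition of an $n\times n$ matrix, or $n^3$ arithmetic operations. Unless otherwise stated, $O(\cdot)$ hides absolute constants in Sections 2–4.

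## 2. Piecewise smoothness and minimization algorithm.

ASSUMPTION A1. *There exist an integer $N\ge1$, constants $L,\Lambda>0$, and $\varrho\in(0,\infty]$ such that the following holds whenever $f(\bar x)\le f(x^0)$. On $B(\bar x,\varrho)$, the gradient is $\Lambda$-Lipschitz and $\|H\|\le\Lambda$. Moreover, this ball is the union of $N$ sets, called pieces, such that*

$$\|g(y)-g(x)-H(x)(y-x)\|\le\frac L2\|y-x\|^2\quad\text{and}\quad\|H(y)-H(x)\|\le L\|y-x\|\tag{2}$$

*for all $x$ and $y$ in the same piece.*

The pieces need not be convex or connected, and they may be arbitrarily thin. The case $N=1$ is that of a bounded Lipschitz Hessian.

For example, let $f=f_0+\frac\rho2\sum_j\max\{0,c_j\}^2$, where $f_0$ and the finitely many $c_j$ have locally Lipschitz Hessians. Let $H(x)$ be the Hessian obtained by keeping the terms with $c_j(x)>0$. Suppose that the initial level set is bounded and that at most $m$ of the $c_j$ vanish at each of its points. By compactness, for some $\varrho>0$, every ball $B(\bar x,\varrho)$ centered in the level set meets at most $m$ of their zero sets. The sign patterns then give Assumption A1 with $N=2^m$. No constraint qualification is involved.

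For now the constants in Assumption A1 are taken as known. This requirement is removed in Corollary 4.1. Define

$$\nu=\min\{\sqrt{L\varepsilon},\ \varepsilon_2,\ L\varrho\},\qquad\kappa=\max\{2,\Lambda/\nu\},\qquad P=64N+\lceil\log_2\kappa\rceil,\tag{3}$$

and, for $d=0,1,2,\dots$,

$$\mu_d=\frac\nu3P^{12(d-1)},\qquad\eta_d=\frac{\mu_0^2}{L}P^{-6d},\qquad E=\frac{\eta_0^2}{\mu_1}=\frac{\nu^3}{27L^2P^{48}}.\tag{4}$$

The *subproblem* has data $(\Phi,x,\tau,d)$. Here $x\in\mathbb R^n$, $\tau>0$, the integer $d\ge1$ is called the depth, and $\Phi-f$ is a nonnegative quadratic with Hessian $\theta I$. We write $H_\Phi=H+\theta I$. A solution of the subproblem is a point $z$ such that either

$$\Phi(z)\le\Phi(x)-\tau^2/\mu_d\tag{5}$$

or

$$\Phi(z)\le\Phi(x)+\tau^2/\mu_d,\qquad\|\nabla\Phi(z)\|\le4\tau,\qquad H_\Phi(z)\succeq-3\mu_dI.\tag{6}$$

**Algorithm 2.1.** Let $x^0$ be given. Set $k\leftarrow0$ and $r=\nu/(2L)$.

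**Step 1.** Compute the spectral decomposition of $H(x^k)$. If there is an eigenvalue smaller than $-\nu/2$, let $s$ be a corresponding eigenvector with $\|s\|=r$ and $g(x^k)^Ts\le0$. Otherwise, let $s=-(H(x^k)+\nu I)^{-1}g(x^k)$, shortened to length $r$ if it is longer.

**Step 2.** If $f(x^k+s)\le f(x^k)-\nu^3/(24L^2)$, set $x^{k+1}=x^k+s$ and $k\leftarrow k+1$, and go to Step 1. Otherwise, if $x^k+s$ satisfies (1), stop and return it.

**Step 3.** Empty the list $\mathcal L_1$ of Section 3 and call Algorithm 3.1 with data $(f,x^k,\eta_0,1)$. As soon as a point $p$ with $f(p)\le f(x^k)-E$ is generated, *interrupt* all pending calls, set $x^{k+1}=p$ and $k\leftarrow k+1$, and go to Step 1. If the call ends without interruption, stop and return its output.

Step 1 is a standard fixed-radius step (see [11] and the references there). The new part is Step 3. Throughout it, an evaluation is made at every trial point, output, segment end point, and bisection point.

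## 3. Solving the subproblem.

Fix the data $(\Phi,x,\tau,d)$, and write $\mu=\mu_d$ and $c=\Phi(x)+\tau^2/\mu$.

For each depth we keep a list $\mathcal L_d$ of evaluated points, shared by the calls of that depth. For $w\in\mathcal L_d$, let $\ell_w(p)=g(w)+H(w)(p-w)$. We say that $w$ *explains* $p$ if

$$\|g(p)-\ell_w(p)\|\le\eta_d\quad\text{and}\quad\|H(p)-H(w)\|\le\mu.\tag{7}$$

A point is *unexplained* if no member of $\mathcal L_d$ explains it. In this section we assume that $|\mathcal L_d|\le N$ and $\tau\ge\eta_{d-1}$. Both facts are verified in Section 4.

A descent process may travel far from $x$, so we prepare regularized functions at several scales. For $i=1,\dots,P$, let

$$R_i=\frac{2^i\tau}{\mu},\qquad U_i=\mu R_i^2,\qquad\zeta_i=\frac{\mu R_i}{P^6},\qquad\lambda_i=\Big(2-\frac iP\Big)\mu,$$

and

$$\Psi_i(p)=\Phi(p)+\frac{\lambda_i}2\|p-y_i\|^2,$$

where the center $y_i$ is chosen below. Note that

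$$\mu\le\lambda_i\le2\mu,\qquad\zeta_i\ge\eta_d,\qquad\zeta_i^2/\mu_{d+1}=U_i/P^{24}.\tag{8}$$

The choice of $y_i$ uses a constructive form of Bang's argument [4].

PROPOSITION 3.1. *Given unit vectors $u_1,\dots,u_S$, real numbers $\gamma_1,\dots,\gamma_S$, and $\omega>0$, one can compute with $O(S^3n)$ operations a vector $v$ such that $\|v\|\le2S\omega$ and $|u_j^Tv-\gamma_j|\ge\omega$ for all $j$.*

*Proof:* Discard the indices with $|\gamma_j|>(2S+1)\omega$, whose conditions follow from $\|v\|\le 2S\omega$. For signs $\sigma_j=\pm1$, let

$$v=2\omega\sum_j\sigma_ju_j,\qquad V=\frac12\|v\|^2-2\omega\sum_j\sigma_j\gamma_j.$$

If $|u_j^Tv-\gamma_j|<\omega$, reversing $\sigma_j$ increases $V$ by $8\omega^2-4\omega\sigma_j(u_j^Tv-\gamma_j)>4\omega^2$. Since $|V|=O(S^2\omega^2)$, all the conditions hold after $O(S^2)$ reversals, each costing $O(Sn)$ operations. □

Fix $i$, drop it from the notation, and write $y=x+v/\lambda$. Replacing $g$ with $\ell_w$ in $\nabla\Psi$ gives the affine model

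$$m_w(p)=b_w+A_w(p-x)-v,$$

where

$$A_w=H(w)+(\theta+\lambda)I,\qquad b_w=\ell_w(x)+\nabla\Phi(x)-g(x).$$

Neither $A_w$ nor $b_w$ depends on $v$. We call $w$ *regular* if all the eigenvalues of $A_w$ have modulus greater than $\mu/P^5$. For regular $w$ and $w'\in\mathcal L_d$, let $M_{ww'}=(A_{w'}-A_w)A_w^{-1}$. We collect pairs $(u,\gamma)$ of two kinds.

- For each $w$ that is not regular, take a unit eigenvector $u$ with $\|A_wu\|\le\mu/P^5$, and set $\gamma=u^Tb_w$.
- For each regular $w$ and each $w'$ such that $M=M_{ww'}$ has norm greater than $1/P$, take unit vectors $u$ and $\bar u$ with $M^T\bar u=\|M\|u$, and set $\gamma=u^Tb_w-\bar u^T(b_{w'}-b_w)/\|M\|$.

There are at most $N^2$ pairs. We obtain $v$ from Proposition 3.1 with $\omega=P^2\zeta$, and take $v=0$ if there are no pairs.

PROPOSITION 3.2. *The center satisfies $\|y-x\|\le R/P^2$. Moreover:*

*(i) If $\|p-x\|\le2R$ and $\|m_w(p)\|\le P\zeta$, then $w$ is regular.*

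*(ii) If $w$ is regular, $\|M_{ww'}\|>1/P$, and $\|m_w(p)\|\le2P\zeta$, then $\|\ell_{w'}(p)-\ell_w(p)\|\ge(P-2)\zeta$.*

*Proof:* We have $\|v\|\le2N^2P^2\zeta\le P^4\zeta=\mu R/P^2$ and $\lambda\ge\mu$, which gives the first claim.

If $w$ is not regular and $\|p-x\|\le2R$, the pair associated with $w$ gives

$$|u^Tm_w(p)|\ge P^2\zeta-2R\mu/P^5=(P^2-2P)\zeta>P\zeta.$$

This proves (i). For (ii), observe that

$$\ell_{w'}(p)-\ell_w(p)=b_{w'}-b_w+M\big(m_w(p)-b_w+v\big).$$

The inner product of this vector with $\bar u$ is $\|M\|\,(u^Tv-\gamma+u^Tm_w(p))$, whose modulus is at least $(P^2\zeta-2P\zeta)/P$. □

We next show how the failure of a model along a segment reveals an unexplained point. Suppose that

$$w\text{ is regular and explains }z,\qquad\|m_w(z)\|\le P\zeta,\qquad\|A_ws\|\le P\zeta.\tag{9}$$

By regularity, $\|s\|\le R$. Let $\phi$ be $f$ minus a quadratic with gradient $\ell_w$, and let

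$$e(p)=\|\nabla\phi(p)\|=\|g(p)-\ell_w(p)\|.$$

Choose $h\in\{7\zeta,14\zeta,\dots,7N\zeta\}$ such that

$$\big|\,h-\|\ell_{w'}(z)-\ell_w(z)\|\,\big|>3\zeta\quad\text{for all }w'\in\mathcal L_d.\tag{10}$$

This is possible because $w$ excludes none of the $N$ values and every other member of the list excludes at most one. Note that $e(z)\le\zeta<h\le P\zeta/8$.

We call a subsegment $[p,p']$ of $[z,z+s]$, with the same orientation, *bad* if $e(p)\le h$ and

$$e(p')>h\quad\text{or}\quad\phi(p')-\phi(p)>h\|p'-p\|.$$

PROPOSITION 3.3. *Assume that (9) holds and that $w$ and $[z,z+s]$ lie in one of the balls of Assumption A1.*

*(i) If $p\in[z,z+s]$, $e(p)\le h$, and $w'$ explains $p$, then $\|M_{ww'}\|\le1/P$ and $e(p)<h-\zeta$.*

*(ii) If $[z,z+s]$ is bad, bisection finds an unexplained point in it with $O(P)$ units of work.*

*(iii) If $[z,z+s]$ is not bad, then $e(z+s)\le h$ and*

$$\Psi(z+s)\le\Psi(z)+m_w(z)^Ts+\frac12s^TA_ws+h\|s\|.\tag{11}$$

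*Proof:* In (i), by (7) and (8), $\|\ell_{w'}(p)-\ell_w(p)\|$ differs from $e(p)$ by at most $\zeta$. It is therefore at most $h+\zeta<(P-2)\zeta$. Since $\|m_w(p)\|\le2P\zeta$, Proposition 3.2(ii) gives $\|M_{ww'}\|\le1/P$. Consequently, from $z$ to $p$ the vector $\ell_{w'}-\ell_w$ changes by at most $\|M_{ww'}\|\|A_ws\|\le\zeta$. Now (10) gives $|e(p)-h|>\zeta$, and (i) follows.

For (ii), we claim that one half of a bad segment $[p,p']$ is bad. If $e>h$ at the midpoint, the first half is bad. If $e\le h$ at the midpoint and $e(p')>h$, the second half is bad. In the remaining case the inequality for $\phi$ holds on $[p,p']$, and hence on one of its halves.

Bisect until a bad segment $[p,p']$ of length at most $\zeta/(2\Lambda)$ is obtained. This takes $O(P)$ steps, because $2\Lambda R/\zeta=2P^6\Lambda/\mu\le6P^6\kappa$. By the definition and the mean value theorem, a bad segment contains a point where $e>h$. Since $e$ is $2\Lambda$-Lipschitz, $h-\zeta<e(p)\le h$. By (i), $p$ is unexplained.

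Finally, (iii) holds because $e(z)\le h$ and $\Psi-\phi$ is a quadratic with gradient $m_w$. □

We can now state the two procedures, which call each other. The first tries the Newton predictions. The second runs when they all fail, and its purpose is to enlarge the list.

**Algorithm 3.1.** Let $(\Phi,x,\tau,d)$ be given.

**Step 1.** If $\mu_d<\Lambda$, go to Step 2. Otherwise, return $x$ if $\|\nabla\Phi(x)\|\le4\tau$, and return $x-(\tau/\mu_d)\nabla\Phi(x)/\|\nabla\Phi(x)\|$ if not.

**Step 2.** For $i=1,\dots,P$, compute $y_i$ from the current list $\mathcal L_d$, and compute the zero of $m_w$ for every regular $w$ with $A_w\succ0$. If one of these trial points satisfies (5) or (6), return it.

**Step 3.** Run Algorithm 3.2 and go to Step 2.

**Algorithm 3.2.** Use the data and the centers of the calling procedure. Empty the lists $\mathcal L_{2d}$ and $\mathcal L_{2d+1}$. Set $z\leftarrow x$ and $i\leftarrow1$.

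**Step 1.** While $c-\Phi(z)>U_i$, set $i\leftarrow i+1$.

**Step 2.** Call Algorithm 3.1 with data $(\Psi_i,z,\zeta_i,d+1)$ and replace $z$ with its output. If this reduced $\Psi_i(z)$ by at least $\zeta_i^2/\mu_{d+1}$, or if now $c-\Phi(z)>U_i$, go to Step 1.

**Step 3.** If $z$ is unexplained, append it to $\mathcal L_d$ and finish. Otherwise, let $w$ explain $z$. If $A_w\succ0$, set $s=-A_w^{-1}m_w(z)$. If not, let $s$ be an eigenvector of $A_w$ with negative eigenvalue such that $\|A_ws\|=P\zeta_i$ and $m_w(z)^Ts\le0$.

**Step 4.** If $[z,z+s]$ is bad, append to $\mathcal L_d$ the point given by Proposition 3.3(ii) and finish. Otherwise, if $A_w\succ0$, append $z+s$ to $\mathcal L_d$ and finish. In the remaining case, set $z\leftarrow z+s$ and go to Step 1.

An execution of Algorithm 3.2 will be called an *exploration* of depth $d$.

## 4. Convergence and complexity.

Let Assumption A1 hold. We first analyze one execution of Step 3 of Algorithm 2.1, up to its end or its interruption. Define $r_d=\sqrt{E/\mu_d}$. By (4),

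$$r_{d+1}=r_d/P^6,\qquad Lr_d^2=\eta_{2d+2},\qquad Lr_d=\mu_0P^{-6d-6}.\tag{12}$$

We say that a call with data $(\Phi,x,\tau,d)$ is *admissible* if

$$0\le\theta\le\mu_d,\qquad\tau\ge\eta_{d-1},\qquad c\le f(x^k)+E,\qquad B(x,10r_d)\subset B(x^k,\varrho).\tag{13}$$

The call made by Algorithm 2.1 is admissible, since $10r_1\le\nu/L\le\varrho$.

For an admissible call, write $D(p)=c-\Phi(p)$. Before an interruption, every generated point satisfies $\Phi(p)\ge f(p)>f(x^k)-E$. Therefore,

$$D(p)<2E\quad\text{and, in particular,}\quad\tau^2/\mu_d=D(x)<2E.\tag{14}$$

PROPOSITION 4.1. *The output of an admissible call satisfies (5) or (6).*

*Proof:* Outputs of Step 2 of Algorithm 3.1 are tested explicitly. In Step 1 we have $\mu_d\ge\Lambda$, so (6) holds if $x$ is returned. Otherwise, the step has length $\tau/\mu_d<2r_d$ by (14), and $\nabla\Phi$ is $2\mu_d$-Lipschitz along it. Thus $\Phi$ decreases by at least $4\tau^2/\mu_d-\tau^2/\mu_d$, and (5) holds. □

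The next proposition is the central step. It says that an exploration makes a bounded number of calls and can only finish by finding an unexplained point.

PROPOSITION 4.2. *Consider an exploration started by an admissible call of depth $d$, when $\mathcal L_d$ consists of at most $N$ points of $B(x^k,\varrho)$. Then all its steps are well defined, and it makes at most $P^{25}$ calls. Each of these is admissible, and its initial point $z$ satisfies*

$$B(z,10r_{d+1})\subset B(x,10r_d).\tag{15}$$

*If the exploration finishes, the appended point lies in $B(x,10r_d)$ and was unexplained.*

*Proof:* Write $\mu=\mu_d$, and recall that $\mu<\Lambda$.

*The scales that are reached.* We have $U_1=4D(x)$, and $i$ is increased only if $U_{i+1}=4U_i<4D(z)$. By (14), every value of $i$ that is reached satisfies $U_i<8E$, and so $R_i<3r_d$. Since $U_i=4^i\tau^2/\mu$ and $\tau^2\ge\eta_{d-1}^2=\eta_0^2\mu_1/\mu$, we also get

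$$4^i<8(\mu/\mu_1)^2\le72\kappa^2.$$

Hence $i\le P$.

*Two consequences of $\Psi_i(z)\le c$.* This inequality means that $\frac{\lambda_i}2\|z-y_i\|^2\le D(z)$. Using $\|y_i-x\|\le R_i/P^2$, we obtain

$$\Psi_i(z)\le c\ \text{ and }\ D(z)\le U_i\quad\Longrightarrow\quad\|z-x\|\le2R_i.\tag{16}$$

Suppose instead that $D(z)>U_i$. We have $\lambda_{i+1}/\lambda_i\le1-1/(2P)$ and $\|y_{i+1}-y_i\|\le3R_i/P^2$. Therefore,

$$\sqrt{\frac{\lambda_{i+1}}2}\,\|z-y_{i+1}\|\le\Big(1-\frac1{4P}\Big)\sqrt{D(z)}+\frac{3\sqrt{U_i}}{P^2}\le\Big(1-\frac1{8P}\Big)\sqrt{D(z)}.$$

It follows that $\Psi_{i+1}(z)\le c-D(z)/(8P)\le c-U_{i+1}/(32P)$. Since $P\ge64$,

$$\Psi_i(z)\le c\ \text{ and }\ D(z)>U_i\quad\Longrightarrow\quad\Psi_{i+1}(z)\le c-2U_{i+1}/P^2.\tag{17}$$

*The invariant.* We prove by induction that, whenever Step 2 begins,

$$\Psi_i(z)\le c-2U_i/P^2\quad\text{and}\quad D(z)\le U_i.\tag{18}$$

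The second inequality is enforced by Step 1. The first holds initially, because $\Psi_1(x)\le c-U_1/4+U_1/P^4$.

Assume (18). By (16), $\|z-x\|<6r_d$, which gives (15). The new call is admissible by (8), (15), (18), and $\theta+\lambda_i\le3\mu\le\mu_{d+1}$. By Proposition 4.1, its output $z$ satisfies

$$\Psi_i(z)\le c-2U_i/P^2+U_i/P^{24}\le c.\tag{19}$$

If Step 2 returns to Step 1, then either $i$ increases and (17) restores (18), or $i$ is unchanged and $\Psi_i$ has decreased by at least $U_i/P^{24}$.

Otherwise, Step 3 is reached. Then $D(z)\le U_i$, and $z$ satisfies (6) for the inner call, so

$$\|\nabla\Psi_i(z)\|\le4\zeta_i\quad\text{and}\quad H_{\Psi_i}(z)\succeq-3\mu_{d+1}I.$$

By (16), $\|z-x\|\le2R_i$. If $z$ is unexplained, the exploration finishes as claimed. If $w$ explains $z$, then $\|m_w(z)\|\le5\zeta_i$, and $w$ is regular by Proposition 3.2(i). Hence $s$ is well defined and (9) holds. The segment $[z,z+s]$ lies in $B(x,3R_i)\subset B(x,10r_d)$. If it is bad, Proposition 3.3(ii) gives the claim. Two cases remain, and (11) holds in both.

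*The matrix $A_w$ has a negative eigenvalue.* Let $-a$ be the eigenvalue associated with $s$. By (7), $a\le3\mu_{d+1}+\mu\le4\mu_{d+1}$. Since $\|s\|=P\zeta_i/a$ and $h\le P\zeta_i/8$, (11) gives

$$\Psi_i(z+s)-\Psi_i(z)\le-\frac38\,\frac{P^2\zeta_i^2}{a}\le-\frac{2\zeta_i^2}{\mu_{d+1}}=-\frac{2U_i}{P^{24}}.$$

Thus Steps 2–4 together reduce $\Psi_i$ by at least $U_i/P^{24}$. With the help of (17) if $i$ increases, (18) holds again.

*The matrix $A_w$ is positive definite.* The point $p=z+s$ is the zero of $m_w$. It was therefore tested and rejected at the preceding Step 2 of Algorithm 3.1. We show that it is unexplained.

We have $m_w(z)^Ts+\frac12s^TA_ws\le0$ and $h\|s\|\le U_i/P^5$. By (19) and Proposition 3.3(iii),

$$\Psi_i(p)\le c-U_i/P^2\quad\text{and}\quad\|\nabla\Psi_i(p)\|=e(p)\le h.$$

In particular, $\Phi(p)\le c$. Since $p$ violates (5),

$$\frac{\lambda_i}2\|p-y_i\|^2+\frac{U_i}{P^2}\le D(p)<\frac{2\tau^2}\mu.$$

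This gives $\lambda_i\|p-y_i\|\le\sqrt8\,\tau$ and $\mu R_i\le\sqrt2P\tau$. The latter implies $h\le\mu R_i/P^5\le\tau$. Hence $\|\nabla\Phi(p)\|\le4\tau$, and the first two conditions in (6) hold.

Suppose that some $w'$ explains $p$. By Proposition 3.3(i), $\|M_{ww'}\|<1$. The symmetric matrices

$$A_w+t(A_{w'}-A_w)=(I+tM_{ww'})A_w,\qquad0\le t\le1,$$

are then nonsingular, and so $A_{w'}\succ0$. By (7),

$$H_\Phi(p)\succeq A_{w'}-(\lambda_i+\mu)I\succeq-3\mu I.$$

Thus $p$ satisfies (6), which contradicts its rejection. So $p$ is unexplained.

*The number of calls.* Between consecutive calls with the same $i$, the value of $\Psi_i(z)$ decreases by at least $U_i/P^{24}$. By (18), these values lie in $[c-U_i,\ c-2U_i/P^2]$. Hence there are at most $P^{24}$ calls for each $i\le P$. □

We now count the explorations. Deep calls require very accurate models, but they take place in very small balls. The rule for emptying the lists balances these two effects. Define

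$$q=2+\frac{\log\kappa}{\log(2N)}.\tag{20}$$

PROPOSITION 4.3. *Step 3 of Algorithm 2.1 ends, or is interrupted, after $O\big(P^{34}q^{\log_2(N+1)}\big)$ units of work.*

*Proof:* We show, by induction along the execution, that all calls are admissible and that each list in use consists of at most $N$ points of $B(x^k,\varrho)$. By Proposition 4.2, it suffices to check the size of $\mathcal L_d$ when a point is appended to it.

Let $d'=\lfloor d/2\rfloor$. If $d\ge2$, the list was last emptied at the start of the enclosing exploration of depth $d'$. By Proposition 4.2 and repeated use of (15), all the points appended since then lie in one ball of radius $10r_{d'}$. The same holds for $d=1$, because $r_1\le r_0$. Their distances are thus at most $20r_{d'}$. Since $2d'+2\ge d+1$, (12) gives

$$\frac L2(20r_{d'})^2=200\,\eta_{2d'+2}\le\eta_d\quad\text{and}\quad20Lr_{d'}\le\mu_d.$$

By (2), if two of these points were in the same piece of $B(x^k,\varrho)$, the older one would explain the newer one. Appended points are unexplained, so no two of them share a piece. Hence $|\mathcal L_d|\le N$, which completes the induction.

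Let $n_d$ be the number of explorations started at depth $d$, and let $n_0=1$. Each finished exploration appends a point, and at most one exploration of each depth is unfinished at any time. Hence

$$n_d\le(N+1)\,n_{\lfloor d/2\rfloor},\qquad\text{so that}\qquad n_d\le(N+1)^{1+\log_2d}.$$

Explorations occur only if $\mu_d<\Lambda$. This implies $P^{12(d-1)}<3\kappa$, and so $d\le q\le P$. Their total number is therefore at most $P^2(N+1)^{\log_2q}=P^2q^{\log_2(N+1)}$.

By Proposition 3.1, one execution of Step 2 of Algorithm 3.1 costs $O(PN^6)=O(P^7)$ units. This step is executed at most once at the start of each call and once after each exploration. An exploration makes at most $P^{25}$ calls and spends $O(P)$ further units after each of them. Thus all the work, apart from $O(P^7)$ initial units, is covered by charging $O(P^{32})$ units to each exploration. □

The main result follows.

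THEOREM 4.1. *Suppose that Assumption A1 holds. Let $\varepsilon,\varepsilon_2>0$, $f_{\rm target}<f(x^0)$, and $\Delta=f(x^0)-f_{\rm target}$, and define*

$$T=\Delta\max\big\{L^{1/2}\varepsilon^{-3/2},\ L^2\varepsilon_2^{-3},\ L^{-1}\varrho^{-3}\big\}.$$

*Then Algorithm 2.1 returns a point satisfying (1), or reaches an iterate with $f(x^k)\le f_{\rm target}$, after at most*

$$C\,(N+\log\kappa)^{82}\,q^{\log_2(N+1)}\,(1+T)\tag{21}$$

*units of work, where $C$ is an absolute constant and $\kappa$ and $q$ are given by (3) and (20).*

*If $N=1$, Step 3 is never executed and at most $1+24T$ iterations are needed. Each uses one evaluation and one factorization, apart from the evaluation at $x^0$ and the final test of (1).*

*Proof:* Note that $T=L^2\Delta/\nu^3$. An iteration that does not stop reduces $f$ by at least $E$. So the iterates remain in the initial level set, and the number of iterations until the algorithm stops or reaches the target is at most $1+\Delta/E=1+27P^{48}T$. Proposition 4.3 and $P=O(N+\log\kappa)$ give (21).

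If the algorithm stops at Step 3, the output cannot satisfy (5), since that would have caused an interruption. By Proposition 4.1 it satisfies (6). As $4\eta_0\le\varepsilon$ and $3\mu_1=\nu\le\varepsilon_2$, (1) holds.

Now let $N=1$, so that (2) holds throughout $B(x^k,r)$. If $s$ is an eigenvector or a shortened step, then $\|s\|=r$ and $g(x^k)^Ts+\frac12s^TH(x^k)s\le-\nu r^2/4$. Integrating (2), we get

$$f(x^k+s)-f(x^k)\le-\frac{\nu r^2}4+\frac{Lr^3}6=-\frac{\nu^3}{24L^2},$$

and the step is accepted. Otherwise, (2) gives

$$\|g(x^k+s)\|\le\nu r+\frac L2r^2\le\varepsilon\quad\text{and}\quad H(x^k+s)\succeq-\Big(\frac\nu2+Lr\Big)I=-\nu I.$$

Thus Step 2 always accepts the step or stops. □

For fixed $N$, the factor that multiplies $1+T$ in (21) is a power of $\log\kappa$. It is $\kappa^{o(1)}$ whenever $N=\kappa^{o(1)}$, because $t\log(2+1/t)\to0$ as $t\to0$. The constant $\Lambda$, which bounds the jumps of the Hessian, enters only through $\log\kappa$.

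The exponents are preserved when the constants are unknown.

COROLLARY 4.1. *There is a deterministic method, with inputs $x^0$ and $\varepsilon,\varepsilon_2\in(0,1]$ only, with the following property. If Assumption A1 holds and $f$ is bounded below, it finds a point satisfying (1) with at most*

$$C_1\big(\varepsilon^{-3/2}+\varepsilon_2^{-3}\big)\Big(\log_2\frac{2}{\varepsilon\varepsilon_2}\Big)^{C_2}$$

*units of work, where $C_1$ and $C_2$ depend only on $N$, $L$, $\Lambda$, $\varrho$, and $f(x^0)-\inf f$.*

*Proof:* Run Algorithm 2.1 with $N$, $L$, $\Lambda$, and $1/\varrho$ all replaced by an estimate $\beta$, initially $2$. Abandon an iteration if it exceeds $\beta P^{34}q^{\log_2(\beta+1)}$ units, meets an instruction that cannot be executed, or would return a point violating (1). In that case, double $\beta$ and repeat the iteration.

Assumption A1 remains true when $N$, $L$, $\Lambda$, and $1/\varrho$ are increased. By the preceding results, nothing is abandoned once $\beta$ exceeds these four numbers and an absolute constant. For each of the finitely many values of $\beta$ that are used, we have $\nu\ge\min\{\sqrt\varepsilon,\varepsilon_2\}$, and every completed iteration either stops or reduces $f$ by the corresponding $E$. Adding the work over these values gives the bound. □

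Finally, we show that the number of pieces must enter the complexity polynomially. We use the following result of Ou and Paudice [15]. For functions $F:\mathbb R^6\to\mathbb R$ with $1$-Lipschitz gradient and $F(0)-\inf F\le1$, finding a point with $\|\nabla F\|\le\varepsilon$ requires $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ evaluations of $F$ and $\nabla F$ in the worst case. The reduction uses a smooth convex interpolation construction of the kind studied in [18].

THEOREM 4.2. *For small $\varepsilon$, there is a class of functions on $\mathbb R^6$ that satisfy $f(0)-\inf f\le2$ and Assumption A1 with $x^0=0$, $L=\varrho=1$, $\Lambda=20$, and $N=O(\varepsilon^{-6})$, on which every deterministic method needs $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ evaluations in the worst case to obtain $\|g\|\le\varepsilon$. In particular, no bound of the form $N^\alpha\varepsilon^{-3/2}\mathrm{polylog}(1/\varepsilon)$ holds with $\alpha<1/12$.*

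*Proof:* Given $F$ as above, let $G=F+\|\cdot\|^2$, which is $1$-strongly convex with $3$-Lipschitz gradient. For $p$ in the grid $\varepsilon\mathbb Z^6$, define

$$a_p(x,\xi)=G(p)+\nabla G(p)^T(x-p)+\frac{\|\nabla G(p)-\xi\|^2}{40},\qquad\widetilde G(x)=\min_\xi\max_pa_p(x,\xi).$$

The properties of $G$ give

$$a_p(x,\xi)\le G(x)-\frac{\|x-p\|^2}{20}+\frac{\|\nabla G(x)-\xi\|^2}{20}.\tag{22}$$

Hence the maximum locally involves finitely many $p$, and $\widetilde G\le G$. The substitution $\xi=20(x-y)$ gives $\widetilde G(x)=\min_y\{\max_pa_p(y,0)+10\|y-x\|^2\}$. So $\widetilde G$ is the Moreau envelope of a convex function. It is convex, its gradient is $20$-Lipschitz, and $\nabla\widetilde G(x)$ is the minimizing $\xi$.

A grid point $p_0$ near $x$ satisfies $\|x-p_0\|^2\le\frac32\varepsilon^2$. Therefore,

$$G(x)\ge\widetilde G(x)\ge G(x)-\frac94\varepsilon^2+\frac{\|\nabla G(p_0)-\nabla\widetilde G(x)\|^2}{40}.$$

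Thus $|\widetilde G-G|\le\frac94\varepsilon^2$ and $\|\nabla\widetilde G-\nabla G\|=O(\varepsilon)$. By (22), every $p$ that is active at the minimizing $\xi$ satisfies $\|x-p\|=O(\varepsilon)$. By convexity, the inactive terms can be dropped.

On each grid cube, $\widetilde G$ is therefore the Moreau envelope of a maximum of $O(1)$ affine functions. It has $O(1)$ quadratic pieces there, which are determined by $O(1)$ evaluations of $F$ and $\nabla F$. Let $f=\widetilde G-\|\cdot\|^2$, and let $H(x)$ be the Hessian of a full-dimensional piece containing $x$, selected by a fixed rule.

A unit ball meets $O(\varepsilon^{-6})$ cubes, so $f$ has the stated properties. Each evaluation of $f$, $g$, and $H$ can be simulated by $O(1)$ evaluations of $F$ and $\nabla F$, and $\|g\|\le\varepsilon$ implies $\|\nabla F\|=O(\varepsilon)$. The result follows from [15]. □

## 5. Conclusions.

Continuity of the Hessian is not needed for the complexity exponents $3/2$ and $3$. Under Assumption A1 with fixed constants, they hold up to polylogarithmic factors, both for evaluations and for factorizations. This covers quadratic penalty functions with inequality constraints, smooth data, and bounded level sets, without any use of their structure.

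Three questions remain open. We do not know whether the logarithmic factor can be removed for fixed $N>1$. The dependence on $N$ in (21) is $N^{O(\log\log\kappa)}$ for large $\kappa$, whereas Theorem 4.2 forces only a fixed power of $N$. Lastly, the parameters in (4) were chosen to simplify the proofs, and the method has not been tested numerically. It would be useful to know whether Newton steps from stored pieces also help in practical Augmented Lagrangian codes.
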